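\documentclass{ifacconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[ruled,vlined,algo2e]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Qu}{\mathsf{Q}}
\newcommand{\ran}{\operatorname{ran}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\qed}{$\blacksquare$}

\begin{document}
\begin{frontmatter}
\title{A Cubic-Time Method to Verify Inclusions Built from a Fixed Number of Ellipsoids, at Fixed Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inclusion of one $n$-dimensional ellipsoid in another can be tested with $\mathcal{O}(n^3)$ operations. We show that, for a fixed number of ellipsoids and a fixed relative tolerance, the same order suffices for inclusions between arbitrarily nested intersections, unions, set differences, Minkowski sums and Minkowski differences. More generally, every first-order sentence of size $k$ about membership in ellipsoids, with any alternation of vector quantifiers, can be decided up to a rescaling of each ellipsoid by $1\pm\epsilon$ in $C(k,\epsilon)\,n^3$ operations of exact real arithmetic. The constant does not depend on the centers, the shapes or the conditioning. For fixed $k$, our bound on it is triply exponential in a power of $1/\epsilon$, so the result is of a theoretical nature. The main step restricts all the moves of a quadratic min--max game to Krylov subspaces whose dimension is independent of $n$. The tolerance cannot be dropped: the exact problem is coNP-hard for four ellipsoids, and no algorithm is polynomial in both the input length and $1/\epsilon$ unless $\mathrm{P}=\mathrm{NP}$. We apply the method to robust reach-avoid problems with a fixed horizon and arbitrary nonlinear state feedback.
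\end{abstract}
\end{frontmatter}

\section{Introduction}

Ellipsoids are a standard description of initial states, admissible inputs, disturbances and targets in control and estimation \citep{boyd,kurzhanski}. The sets that one has to compare, however, are seldom ellipsoids. A control input produces a Minkowski sum, robustness to a disturbance produces a Minkowski difference, a state constraint produces an intersection, and the cells of an abstraction form a union. The usual remedy is to replace the result of each operation by an inner or outer ellipsoid, or to restrict the controller to be affine, as in \citep{egidio}. Both remedies give conditions that are, in general, only sufficient.

For the basic inclusion $\E\subseteq\E_0$ of two ellipsoids, \citet{calbert} gave a test without such conservatism. It consists of an $\mathcal{O}(n^3)$ initialization and a scalar search, and it reports inclusion, non-inclusion, or a borderline case. They named other quadric problems and abstraction-based control as the next targets. Their method rests on strong duality for a single quadratic constraint, which is lost for composite sets. Moreover, nested sums and differences create alternating quantifiers over vectors of $\R^n$.

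We show that the cubic dependence on the dimension survives all of these operations. Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item we prove that a min--max game on unit balls, whose payoff is a Lipschitz function of a fixed number of bounded bilinear forms, keeps its value up to a prescribed error when its finitely many moves are confined to explicit subspaces of dimension independent of $n$ (Theorem~\ref{th:game}).
\item we prove our main result (Theorem~\ref{th:main} and Corollary~\ref{cor:inclusion}): any sentence of size $k$ about ellipsoids is decided, up to a relative tolerance $\epsilon$, by $C(k,\epsilon)n^3$ exact arithmetic operations. No bound on the data is assumed. The constant is very large, and we make no claim of practical efficiency.
\item we show that the exact inclusion $\E_0\ominus(\E_1\cap\E_2)\subseteq\E_3$ is coNP-hard, and that the dependence on $1/\epsilon$ cannot be polynomial in the bit model unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:hard}).
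\item for a fixed horizon, tolerance and number of ellipsoids, we obtain a cubic-time test for the existence of a nonlinear feedback that solves a robust reach-avoid problem (Corollary~\ref{cor:control}).
\end{itemize}

\textbf{Literature Review:}
The feasibility of a fixed number of quadratic constraints can be tested in polynomial time \citep{barvinok,grigoriev,bienstock}, with an exponent of $n$ that grows with the number of constraints. These results treat one block of quantifiers. \citet{basu} studied projections of such sets and computed their first Betti numbers in polynomial time. For alternating quantifiers, the general decision procedures for the reals \citep{renegar} apply, but they are exponential in $n$. Containment problems with a growing number of generators are studied in \citep{kulmburg}. For one quadratic objective on one ball, nearly linear time and Krylov subspace guarantees are given in \citep{hazan,carmon}. We are not aware of an earlier algorithm for general alternating sentences on ellipsoids that is polynomial in $n$, even at fixed size and tolerance.

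Several ideas come from other fields. Our notion of tolerance is a version of the $\delta$-decisions of \citet{gao}. The form of the main theorem parallels that of \citet{seese} on first-order properties of graphs of bounded degree. The closest structural result is due to Henson and is recorded in \cite[Lemma~2.16]{argoty}. It states that two nondegenerate separable representations of a $C^*$-algebra give the same values to all sentences if and only if they are approximately unitarily equivalent. It relies on the theorem of \citet{voiculescu} and provides neither bounds nor an algorithm, but it suggests our use of approximate symmetries. Finally, our treatment of ill-conditioned data is modeled on the quantifier elimination for modules of \citet{baur}.

\textbf{Notations:}
Matrices are written in bold. The symbol $\|\cdot\|$ denotes the Euclidean and the spectral norm, $\B$ is the closed unit ball, and $\m D^+$ is the pseudo-inverse of $\m D$. An ellipsoid is a set $\{x:(x-c)^\top\m P(x-c)\le1\}$ with $\m P\succ\m 0$. The Minkowski difference is $X\ominus Y=\{x:x+Y\subseteq X\}$. An \emph{operation} is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. We write $\exp_2=\exp\circ\exp$ and $\exp_3=\exp\circ\exp_2$. The symbol $c(\cdot)$ denotes a computable function that may change between occurrences.

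\textbf{Outline:}
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:main} proves the dimension reduction and the main theorem. Section~\ref{sec:limits} contains the hardness result and the application to control.

\section{Preliminary Results}\label{sec:prelim}

\subsection{Sentences about Ellipsoids}

We consider variables that range over $\R^n$. An \emph{atom} is a condition
\begin{equation}\label{eq:atom}
\|\m Gx+g\|\le1,
\end{equation}
where $x$ stacks the variables and $\m G$ has at most $n$ rows. After a Cholesky factorization, the membership of any affine function of the variables in an ellipsoid is an atom. A \emph{formula} is built from atoms with $\neg,\wedge,\vee,\exists,\forall$. Its \emph{size} is its number of atoms, connectives and quantifiers. A \emph{sentence} is a formula with no free variable.

For $t\in(-1,1)$, the formula $\varphi^t$ is obtained from $\varphi$ by changing the right-hand side of each atom to $1-t$ if the atom lies under an even number of negations, and to $1+t$ otherwise. Thus, for $t>0$, every occurrence of an ellipsoid is rescaled about its own center, against the statement in $\varphi^t$ and in its favor in $\varphi^{-t}$.

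The \emph{margin} $\mu_\varphi$ is a function of the free variables with values in $[-1,1]$. For the atom \eqref{eq:atom}, it is
\[
\max\{1-\|\m Gx+g\|,\,-1\}.
\]
The symbols $\neg,\wedge,\vee,\exists,\forall$ act on margins as a change of sign, $\min$, $\max$, $\sup$ and $\inf$, respectively.

\begin{lemma}\label{lem:margin}
Let $t\in(-1,1)$. If $\mu_\varphi>t$, then $\varphi^t$ is true. If $\mu_\varphi<t$, then $\varphi^t$ is false.
\end{lemma}
\begin{pf}
We use induction on $\varphi$, for all $t$ and all values of the free variables. Both claims hold for atoms. A negation exchanges them, because $(\neg\varphi)^t=\neg(\varphi^{-t})$. If a maximum or supremum exceeds $t$, then one of its arguments does. If it is below $t$, then all of its arguments are. This treats $\vee$ and $\exists$, and the cases $\wedge$ and $\forall$ are symmetric.\hfill\qed
\end{pf}

For the sentence $\forall x\,(x\notin\E\vee x\in\E_0)$, a positive, zero or negative margin means strict inclusion, inclusion with contact, or non-inclusion. These are the three cases of \citet{calbert}. Our goal is to approximate the margin of an arbitrary sentence.

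\subsection{An Optimization Approach}

We first study a normalized problem. Let $\m A_1,\dots,\m A_m\in\R^{n\times n}$ have norm at most $1$, and let $b_1,\dots,b_r\in\B$. We assume that transposition permutes the list of matrices, which can be arranged by doubling it. For moves $x_1,\dots,x_d\in\B$, put $z=(b_1,\dots,b_r,x_1,\dots,x_d)$ and consider the game
\begin{equation}\label{eq:game}
v^*=\mathop{\Qu_1}_{x_1\in\B}\cdots\mathop{\Qu_d}_{x_d\in\B}\ F\big((z_i^\top\m A_lz_j)_{i,j,l}\big).
\end{equation}
Here each $\Qu_i$ is $\sup$ or $\inf$, and $F$ is $L$-Lipschitz for the maximum norm, with $L\ge1$. No convexity is assumed. For subspaces $S_1,\dots,S_d$, let $v(S_1,\dots,S_d)$ be the value of the same game when $x_i$ is restricted to $\B\cap S_i$.

For a word $w=l_1\cdots l_j$ in the letters $1,\dots,m$, write $|w|=j$ and $\m A_w=\m A_{l_1}\cdots\m A_{l_j}$. The empty word gives $\m I$. The Krylov subspaces of a subspace $S$ are
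\[
\mathcal K_j(S)=\operatorname{span}\{\m A_wx:\ x\in S,\ |w|\le j\}.
\]
The \emph{moment sequence} of two vectors is $\sigma(x,y)=(x^\top\m A_wy)_w$. With $\rho=1/(2m)$, we give sequences indexed by words the inner product
\[
\langle p,p'\rangle=\textstyle\sum_w\rho^{|w|}p_wp'_w,
\]
and we denote its norm by $|\cdot|$. Let $\sigma_T$ be $\sigma$ with the entries $|w|>T$ set to zero. The words of length $j$ have total weight $2^{-j}$. Hence, for $x,y\in\B$,
\begin{equation}\label{eq:tail}
|\sigma(x,y)|\le\sqrt2,\qquad|\sigma(x,y)-\sigma_T(x,y)|\le2^{-T/2}.
\end{equation}
The assumption on transposes gives $|\sigma(x,y)|=|\sigma(y,x)|$.

We fix an accuracy parameter $\alpha$ such that $1/\alpha\ge2$ is an integer, and we set
\begin{equation}\label{eq:param}
\begin{aligned}
\delta&=\alpha^{1/\alpha},& T&=\lceil2\log_2(4/\delta)\rceil,\\
q&=r+d+1,& R&=\lceil400q/\delta^2\rceil.
\end{aligned}
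\end{equation}

\section{Main Results}\label{sec:main}

\subsection{A Dimension Reduction for Quadratic Games}

To replace one move by another in \eqref{eq:game}, it is not enough to preserve the forms involving the moves already played. The replacement must also leave the same possibilities to both players in all later rounds. We guarantee this with an orthogonal matrix that almost commutes with the data.

The next lemma constructs this matrix from a small power of a Gramian. It is a quantitative relative of the gradual interchange of \citet{berg} and of the almost central unitaries of \citet{kishimoto}.

\begin{lemma}\label{lem:swap}
Let $x,y\in\B$ satisfy $|\sigma(x,x)-\sigma(y,y)|\le\delta$ and $|\sigma(x,y)|\le\delta$. There is a real orthogonal matrix $\m U$ such that:
\begin{enumerate}
\item $\|\m U\m A_l-\m A_l\m U\|\le16m\alpha$ for all $l$;
\item $\|\m Ux-y\|\le7\alpha$;
\item $\|\m Uz-z\|\le4\alpha$ for every $z\in\B$ with $|\sigma(z,x)|\le\delta$ and $|\sigma(z,y)|\le\delta$.
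\end{enumerate}
\end{lemma}
\begin{pf}
Let $\xi=(x+\ii y)/2$ and define the Hermitian matrix
\begin{equation}\label{eq:gram}
\m K=\sum_w\rho^{|w|}\m A_w\xi\xi^*\m A_w^\top=\xi\xi^*+\rho\sum_l\m A_l\m K\m A_l^\top.
\end{equation}
Its trace is at most $2\|\xi\|^2\le1$, so $\m 0\preceq\m K\preceq\m I$. With a bar denoting entrywise conjugation, put
\[
\m H=\m K^\alpha-\overline{\m K^\alpha},\qquad\m U=\exp(-\ii\pi\m H/2).
\]
The matrix $\m H$ is Hermitian and purely imaginary. Therefore $\ii\m H$ is real and skew-symmetric, and $\m U$ is real and orthogonal.

(1) Fix $\m A=\m A_l$ and $t>0$, and let $\m K_t=\m K+t\m I$. By \eqref{eq:gram}, we have $\m A\m K_t\m A^\top\preceq2m\m K_t$. The same holds with $\m A^\top$ in place of $\m A$. Consider the entire function
\[
f(\zeta)=\m K_t^{-\zeta}\m A\m K_t^{\zeta}.
\]
Its norm depends only on $\operatorname{Re}\zeta$, and the two inequalities give $\|f(\pm1/2)\|\le\sqrt{2m}$. By the three-lines theorem, $\|f\|\le\sqrt{2m}$ on the strip $|\operatorname{Re}\zeta|\le1/2$. The Schwarz lemma on the disk $|\zeta|\le1/2$ then yields
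\[
\|f(\alpha)-f(0)\|\le2\alpha(\sqrt{2m}+1)\le5m\alpha.
\]
Multiplying on the left by $\m K_t^\alpha$ and letting $t\to0$, we obtain $\|\m A\m K^\alpha-\m K^\alpha\m A\|\le5m\alpha$. Since $\m A$ is real, $\|\m A\m H-\m H\m A\|\le10m\alpha$. By Duhamel's formula, the commutator of $\m A$ and $\m U$ has norm at most $(\pi/2)\,10m\alpha\le16m\alpha$.

(2) As $\xi\xi^*\preceq\m K$, we can write $\xi=\m K^{1/2}\xi_0$ with $\|\xi_0\|\le1$. For $0<s\le1$, we have $(1-s^\alpha)\sqrt s\le\alpha\sqrt s\ln(1/s)\le\alpha$. Hence
\begin{equation}\label{eq:near}
\|\m K^\alpha\xi-\xi\|\le\alpha.
\end{equation}
For a complex vector $u$ with $\|u\|\le1$, H\"older's inequality in an eigenbasis of $\m K$ gives $u^*\m K^{2\alpha}u\le(u^*\m Ku)^{2\alpha}$. Thus
\begin{equation}\label{eq:far}
u^*\m Ku\le\delta^2\ \Longrightarrow\ \|\m K^\alpha u\|\le\delta^{2\alpha}\le\alpha.
\end{equation}
Extend $\sigma$ bilinearly to complex vectors. Then $\bar\xi^*\m K\bar\xi=|\sigma(\xi,\xi)|^2$, and
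\[
4\sigma(\xi,\xi)=\sigma(x,x)-\sigma(y,y)+\ii\sigma(x,y)+\ii\sigma(y,x).
\]
So \eqref{eq:far} applies to $u=\bar\xi$. Together with \eqref{eq:near}, this gives $\|\m H\xi-\xi\|\le2\alpha$. The function $s\mapsto e^{-\ii\pi s/2}$ is $(\pi/2)$-Lipschitz on $\R$ and equals $-\ii$ at $1$. By the spectral theorem, $\|\m U\xi+\ii\xi\|\le\pi\alpha$. The real part of this vector is $(\m Ux-y)/2$, which proves (2).

(3) We have $z^*\m Kz=|\sigma(z,\xi)|^2\le\delta^2$. Since $z$ is real, \eqref{eq:far} gives $\|\m Hz\|\le2\alpha$. As above, $\|\m Uz-z\|\le\pi\alpha$.\hfill\qed
\end{pf}

We now build a small subspace in which every vector orthogonal to it can be imitated. Let $\mathcal N$ be a finite $(1/R)$-net of the unit sphere in the space of real sequences supported on $|w|\le T$. For $p\in\mathcal N$, let $\m C_p$ be the symmetric part of $\sum_w\rho^{|w|}p_w\m A_w$. Then
\begin{equation}\label{eq:Cp}
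y^\top\m C_py=\langle p,\sigma_T(y,y)\rangle,\qquad\|\m C_p\|\le\sqrt2.
\end{equation}
Algorithm~\ref{algo:sub} collects approximate leading eigenvectors of these matrices.

\begin{algorithm2e}[t]
$V_0\gets\operatorname{span}\{b_1,\dots,b_r\}$\;
\For{$t=1,\dots,R$}{
\lIf{$V_{t-1}=\R^n$}{\Return $S_0=\dots=S_d=\R^n$}
\For{$p\in\mathcal N$}{
find a unit vector $y_{t,p}\perp V_{t-1}$ that maximizes $y^\top\m C_py$, up to an error $1/R$, among the unit vectors $y\perp V_{t-1}$\;}
$V_t\gets V_{t-1}+\operatorname{span}\{y_{t,p}:p\in\mathcal N\}$\;}
$S_0\gets V_R$\;
\lFor{$i=1,\dots,d$}{$S_i\gets\mathcal K_{T/\alpha^2}(S_{i-1})$}
\Return $S_0,\dots,S_d$\;
\caption{Subspaces for the game \eqref{eq:game}.}\label{algo:sub}
\end{algorithm2e}

\begin{lemma}\label{lem:copy}
Let $x\in\B$ be orthogonal to $S_0$, and let $u_1,\dots,u_q\in\B$. There is $y\in\B\cap S_0$ such that $|\sigma(x,x)-\sigma(y,y)|\le\delta$ and $|\sigma(u_j,y)|\le\delta$ for all $j$.
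\end{lemma}
\begin{pf}
If $x=0$, take $y=0$. Otherwise $S_0\ne\R^n$, so all $R$ rounds were carried out. By scaling $x$ and $y$ together, it suffices to treat $\|x\|=1$.

We first select one vector $y_t$ from each round, by the greedy rule used for the colorful Carath\'eodory problem \citep{barany}. Write
\[
f_t=\sigma_T(x,x)-\sigma_T(y_t,y_t),\qquad e_t=f_1+\dots+f_t.
\]
By \eqref{eq:tail}, $|f_t|\le3$ and $|e_t|\le3R$. Choose $p\in\mathcal N$ within $1/R$ of $e_{t-1}/|e_{t-1}|$, or any $p$ if $e_{t-1}=0$, and set $y_t=y_{t,p}$. Since $x\perp V_{t-1}$, the definition of $y_{t,p}$ and \eqref{eq:Cp} give $\langle p,f_t\rangle\le1/R$. Therefore
\[
\langle e_{t-1},f_t\rangle\le|e_{t-1}|\,(1/R+3/R)\le12,
\]
and $|e_t|^2\le|e_{t-1}|^2+33$. It follows that $|e_R|\le6\sqrt R$. With $\bar\sigma=R^{-1}\sum_t\sigma(y_t,y_t)$, we get
\begin{equation}\label{eq:avg}
|\sigma(x,x)-\bar\sigma|\le6/\sqrt R+2\cdot2^{-T/2}\le6/\sqrt R+\delta/2.
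\end{equation}

The vectors $y_1,\dots,y_R$ are orthonormal. Take independent uniform signs $s_t$, and let $y=R^{-1/2}\sum_ts_ty_t$, which is a unit vector of $S_0$. Fix a word $w$ and put $a_{tt'}=y_t^\top\m A_wy_{t'}$. By Bessel's inequality, $\sum_{t,t'}a_{tt'}^2\le R$. Hence
\begin{align*}
\mathbb E\,(y^\top\m A_wy-\bar\sigma_w)^2&=R^{-2}\textstyle\sum_{t<t'}(a_{tt'}+a_{t't})^2\le2/R,\\
\mathbb E\,(u_j^\top\m A_wy)^2&=R^{-1}\textstyle\sum_t(u_j^\top\m A_wy_t)^2\le1/R.
\end{align*}
The total weight of the words is $2$. So some choice of signs satisfies
\[
|\sigma(y,y)-\bar\sigma|^2+\textstyle\sum_j|\sigma(u_j,y)|^2\le(4+2q)/R.
\]
By \eqref{eq:param}, we have $(6+\sqrt{4+2q})/\sqrt R\le\delta/2$. Together with \eqref{eq:avg}, this proves both claims.\hfill\qed
\end{pf}

\begin{theorem}\label{th:game}
The subspaces returned by Algorithm~\ref{algo:sub} have dimension at most $\exp_2\big((m+r+d+1/\alpha)^{\mathcal O(1)}\big)$. For every $L$-Lipschitz payoff $F$ and every choice of $\Qu_1,\dots,\Qu_d$ in \eqref{eq:game},
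\[
|v^*-v(S_1,\dots,S_d)|\le40\,d\,m\,L\,\alpha.
\]
\end{theorem}
\begin{pf}
There are $M\le(m+1)^T$ words of length at most $T$. Normalizing a grid gives a net with $|\mathcal N|\le(RM)^{\mathcal O(M)}$. The bound on the dimension follows from \eqref{eq:param} and
\[
\dim S_d\le(m+1)^{dT/\alpha^2}(r+R|\mathcal N|).
\]

For $z\in\B^{r+i}$, let $v_i(z)$ be the value of the game in which the first $r+i$ vectors are prescribed by $z$ and the remaining ones range over $\B$. For $z,z'\in\B^{r+i}$ and an orthogonal $\m U$ acting on every entry of $z$,
\begin{align}
|v_i(z)-v_i(z')|&\le2L\max_j\|z_j-z'_j\|,\label{eq:lip}\\
|v_i(\m Uz)-v_i(z)|&\le L\max_l\|\m U\m A_l-\m A_l\m U\|.\label{eq:inv}
\end{align}
Indeed, $\sup$ and $\inf$ do not increase uniform distances. For \eqref{eq:inv}, we also substitute $\m Ux_j$ for each remaining move $x_j$. This maps $\B$ onto itself and replaces $\m A_l$ by $\m U^\top\m A_l\m U$.

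We claim that, for $1\le i\le d$, $z\in(\B\cap S_{i-1})^{r+i-1}$ and $x\in\B$, there is $\hat x\in\B\cap S_i$ with
\begin{equation}\label{eq:claim}
|v_i(z,x)-v_i(z,\hat x)|\le40mL\alpha.
\end{equation}
For $0\le j\le\alpha^{-2}$, let $\m\Pi_j$ be the orthogonal projector onto $\mathcal K_{jT}(S_{i-1})$. The $\alpha^{-2}$ vectors $(\m\Pi_{j+1}-\m\Pi_j)x$ are orthogonal components of $x$, so one of them has norm at most $\alpha$. For this $j$, set
\[
x'=\m\Pi_jx,\qquad x''=x-\m\Pi_{j+1}x.
\]
Then $x'\in\B\cap S_i$, the vector $x''\in\B$ is orthogonal to $S_0$, and $\|x-x'-x''\|\le\alpha$.

Let $u$ be $x'$ or an entry of $z$. For $|w|\le T$, the vector $\m A_w^\top u$ lies in $\mathcal K_{(j+1)T}(S_{i-1})$ and is therefore orthogonal to $x''$. By \eqref{eq:tail}, $|\sigma(u,x'')|\le\delta$.

Apply Lemma~\ref{lem:copy} to $x''$, with the list made of $x'$, $x''$ and the entries of $z$. This list has at most $q$ members. We obtain $y\in\B\cap S_0$ such that the pair $(x'',y)$ satisfies the hypotheses of Lemma~\ref{lem:swap}. The resulting matrix $\m U$ moves $x'$ and each entry of $z$ by at most $4\alpha$. Consequently,
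\[
\|\m Ux-(x'+y)\|\le\alpha+4\alpha+7\alpha=12\alpha.
\]
Let $\hat x$ be the orthogonal projection of $\m Ux$ onto $S_i$. Then $\hat x\in\B$, and $\|\m Ux-\hat x\|\le12\alpha$ because $x'+y\in S_i$. By \eqref{eq:inv} and \eqref{eq:lip}, the left-hand side of \eqref{eq:claim} is at most $16mL\alpha+24L\alpha$. This proves the claim.

Thus, when the earlier vectors lie in $S_{i-1}$, restricting $x_i$ to $S_i$ changes both the supremum and the infimum of $v_i$ by at most $40mL\alpha$. The subspaces are nested and contain $b_1,\dots,b_r$. We can therefore restrict $x_1,\dots,x_d$ one after the other and add the $d$ errors.\hfill\qed
\end{pf}

\begin{proposition}\label{prop:cost}
Let $0<\eta<1$. The value of \eqref{eq:game} can be computed within $\eta$ by $Cn^3$ operations and $C$ evaluations of $F$, where
\[
C\le\exp_3\big((m+r+d+L/\eta)^{\mathcal O(1)}\big).
\]
\end{proposition}
\begin{pf}
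Run Algorithm~\ref{algo:sub} with $1/\alpha=\lceil80dmL/\eta\rceil$. To find $y_{t,p}$, let $\m C$ be the compression of $\m C_p$ to $V_{t-1}^\perp$ in an orthonormal basis. An attempted Cholesky factorization of $\lambda\m I-\m C$ either proves that this matrix is positive definite or yields, at the first nonpositive pivot, a unit vector $y$ with $y^\top\m Cy\ge\lambda$. Bisection on $\lambda\in[-2,2]$ thus costs $\mathcal O(n^3\log R)$ operations. The other steps are matrix products and orthogonalizations, whose number is independent of $n$.

Next, compress the data to $S_d$, and let $D=\dim S_d$. Replace each set $\B\cap S_i$ by a finite net of radius $\eta/(4dL)$. By \eqref{eq:lip} with $i=d$, this changes the restricted value by at most $\eta/2$. Grids give a finite game with $(2+dDL/\eta)^{\mathcal O(dD)}$ plays, which we solve by enumeration. Theorem~\ref{th:game} bounds $D$, and it bounds the remaining error by $\eta/2$.\hfill\qed
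\end{pf}

\subsection{An Algorithm to Test Arbitrary Sentences}

Proposition~\ref{prop:cost} needs bounded data. For two ellipsoids, one change of variables turns the outer one into a ball. For several ellipsoids of very different shapes, no single change of variables makes all the matrices bounded. We therefore normalize one quantifier at a time.

A \emph{term} is an expression built from functions $a-\|\m Mz\|$, where $a\in\R$ and $z$ stacks vector variables. The allowed constructions are changes of sign, $\max$, $\min$, and $\sup$ or $\inf$ of a variable over a unit ball. For $\Lambda\ge2$, a \emph{$\Lambda$-bump} is a term $\psi(y)$ with values in $[-1,1]$, all of whose matrices have norm at most $\Lambda$, and such that
\[
\psi(y)=-1\quad\text{whenever }\|y\|\ge\Lambda.
\]
A $\Lambda$-bump is $\Lambda$-Lipschitz. A \emph{literal} is a function $\psi(\m Gx+g)$ or $-\psi(\m Gx+g)$, where $\psi$ is a bump and $\m G$ and $g$ are \emph{arbitrary}. A \emph{$\Lambda$-normal form} is a maximum of minima of literals made of $\Lambda$-bumps. It has \emph{length} at most $s$ if it has at most $s$ symbols, a matrix or vector counting as one, and all of its vectors have dimension at most $sn$.

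The next lemma shows that normal forms are approximately closed under quantification. In the setting of \citet{baur}, cosets of infinite index can be ignored. Here their role is played by thin slabs, and we use the plank theorem of \citet{bang}: a Euclidean ball cannot be covered by finitely many slabs whose total width is less than its diameter.

\begin{lemma}\label{lem:elim}
Let $f(x,u)$ be a $\Lambda$-normal form of length at most $s$, and let $0<\eta<1$. With $c(s)n^3$ operations, one can compute a $(\Lambda/\eta)^{c(s)}$-normal form $h(x)$ of length at most $c(s)$ such that
\[
\Big|h(x)-\sup_{u\in\R^n}f(x,u)\Big|\le\eta\quad\text{for all }x.
\]
\end{lemma}
\begin{pf}
A supremum commutes with a maximum, so we may assume that $f$ is a minimum of literals. After replacing $\Lambda$ by $s\Lambda$, the minimum of the positive literals is a single $\Lambda$-bump $\psi_0$ of their stacked arguments. If there is no positive literal, we take $\psi_0=1$ on $\R^0$. Hence
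\[
f=\min\Big\{\psi_0(a_0+\m Du),\ \min_{1\le j\le p}-\psi_j(a_j+\m D_ju)\Big\},
\]
where $p\le s$ and the $a_j$ are affine functions of $x$. An empty minimum is understood to be $1$.

\emph{Step 1: change of variables.}
Let $\m\Pi=\m D\m D^+$. For fixed $x$, the vectors
\[
u=\m D^+(v-a_0)+u',\qquad v\in\ran\m D,\quad u'\in\ker\m D,
\]
cover $\R^n$. Put $\m H_j=\m D_j\m D^+$, so that $\m H_j=\m H_j\m\Pi$. Define the affine functions of $x$
\[
y_0=(\m I-\m\Pi)a_0,\qquad y_j=a_j-\m H_ja_0.
\]
The argument of $\psi_0$ becomes $y_0+v$, with $y_0\perp v$. The argument of $\psi_j$ becomes $y_j+\m H_jv+\m D_ju'$.

Consider the indices $j$ for which $\m D_j$ is nonzero on $\ker\m D$. A real vector space is not a finite union of proper subspaces, so some $u'\in\ker\m D$ has $\m D_ju'\ne0$ for all of them. For given $x$ and $v$, a large multiple of $u'$ makes all these literals equal to $1$ and does not affect the others. We may therefore delete them, and $\sup_uf$ equals
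\begin{equation}\label{eq:reduced}
\sup_{v\in\ran\m D}\min\Big\{\psi_0(y_0+v),\ \min_j-\psi_j(y_j+\m H_jv)\Big\}.
\end{equation}

\emph{Step 2: deletion of thin obstacles.}
Compute numbers $\nu_j$ with $\nu_j\le\|\m H_j\|\le2\nu_j$. For instance, reduce $\m H_j^\top\m H_j$ to tridiagonal form by Householder reflections, and let $\nu_j^2$ be the largest absolute value of an entry. Define
\[
\Gamma_i=\big(4(p+1)\Lambda^2/\eta\big)^i.
\]
For some $i\in\{0,\dots,p\}$, the interval $(\Gamma_i,\Gamma_{i+1}]$ contains no $\nu_j$. Call $j$ \emph{small} if $\nu_j\le\Gamma_i$, and \emph{large} otherwise. Let $\varrho=\eta/(2\Lambda\Gamma_i)$.

If $v$ moves by at most $\varrho$, then $\psi_0(y_0+v)$ and the small literals change by at most $\eta$. A large literal equals $1$ unless $\|y_j+\m H_jv\|<\Lambda$. Pairing with a leading left singular vector of $\m H_j$ shows that these exceptional $v$ lie in a slab of $\ran\m D$ of width
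\[
2\Lambda/\|\m H_j\|<2\Lambda/\Gamma_{i+1}=\varrho/(p+1).
\]
By the plank theorem, every ball of radius $\varrho$ in $\ran\m D$ contains a point at which all large literals equal $1$. Deleting them thus changes \eqref{eq:reduced} by at most $\eta$, for every $x$.

\emph{Step 3: return to a normal form.}
Let $I$ be the set of small indices. For $J\subseteq I$, define the following term in $y_0$ and $(y_j)_{j\in J}$:
\[
\theta_J=\sup_{\|v\|\le1}\min\Big\{\psi_0(y_0+\Lambda\m\Pi v),\ \min_{j\in J}-\psi_j(y_j+\Lambda\m H_jv)\Big\}.
\]
In \eqref{eq:reduced}, a vector with $\|v\|\ge\Lambda$ gives the least possible value $-1$, because $y_0\perp v$. So the supremum that remains after Step~2 is $\theta_I$.

Let $\Lambda'=\Lambda(1+2\Gamma_i)$. If $j\in I$ and $\|y_j\|\ge\Lambda'$, then the $j$-th literal in $\theta_I$ equals $1$ for all $v$. If $\|y_0\|\ge\Lambda'$, then every $\theta_J$ equals $-1$. Define the cutoffs
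\[
\chi_J=\min_{j\in J\cup\{0\}}\max\big\{-1,\min\{1,\Lambda'+1-\|y_j\|\}\big\}.
\]
We claim that
\begin{equation}\label{eq:normal}
\theta_I=\min\Big\{\theta_\emptyset,\ \min_{J\subseteq I}\big(-\min\{-\theta_J,\chi_J\}\big)\Big\}.
\end{equation}
The right-hand side is at least $\theta_I$, since $\theta_J\ge\theta_I$ for all $J$. If $\|y_0\|>\Lambda'$, then both sides equal $-1$. Otherwise, the set $J=\{j\in I:\|y_j\|\le\Lambda'\}$ has $\chi_J=1$ and $\theta_J=\theta_I$, which gives equality.

The term $\theta_\emptyset$ and the terms $\min\{-\theta_J,\chi_J\}$ equal $-1$ when their own stacked arguments have norm at least $(p+1)(\Lambda'+2)$. Their matrices have norm at most $\Lambda(1+2\Lambda\Gamma_i)$. They are therefore $(\Lambda/\eta)^{c(s)}$-bumps. As the $y_j$ are affine in $x$, the right-hand side of \eqref{eq:normal} is a normal form of length at most $c(s)$.

The construction uses $c(s)$ matrix products, pseudo-inverses and tridiagonal reductions, all of order at most $c(s)n$.\hfill\qed
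\end{pf}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
There is a deterministic algorithm that, given $0<\epsilon<1$ and a sentence $\varphi$ of size $k$ in dimension $n$, computes $\mu_\varphi$ within $\epsilon$ using at most $C(k,\epsilon)\,n^3$ operations. The constant does not depend on the matrices and vectors in $\varphi$, and
\[
C(k,\epsilon)\le\exp_3\big((2/\epsilon)^{c(k)}\big).
\]
\end{theorem}
\begin{pf}
Let $\eta=\epsilon/(k+2)$. We process $\varphi$ from the atoms outward. The margin of an atom is a literal, with the $2$-bump $\max\{1-\|y\|,-1\}$. By the distributive laws, normal forms are closed under changes of sign, $\max$ and $\min$, with a new length that is bounded in terms of the old ones. Lemma~\ref{lem:elim} treats $\exists$ and, after two changes of sign, $\forall$. None of these constructions amplifies an earlier uniform error.

We obtain a $\Lambda$-normal form with no free variable whose value is within $k\eta$ of $\mu_\varphi$. Its length is at most $c(k)$, and $\Lambda\le(2/\epsilon)^{c(k)}$. It remains to evaluate each of its bumps $\psi$ at a given vector $g$, with an error of at most $2\eta$.

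If $\|g\|\ge\Lambda$, then $\psi(g)=-1$. Otherwise, write $g=\Lambda b_1$ with $b_1\in\B$. Give distinct names $x_1,\dots,x_d$ to the bound variables of $\psi$, and move all suprema and infima to the front. What follows them is built with $\max$ and $\min$ from functions
\[
\pm\Big(a_l-\big\|\textstyle\sum_i\m M_{li}z_i\big\|\Big),\qquad z=(b_1,x_1,\dots,x_d),
\]
where $\|\m M_{li}\|\le\Lambda^2$. If $d=0$, we evaluate this expression directly. If not, we pad with zeros so that all the $z_i$ have a common dimension of at most $c(k)n$. This does not change the value.

The matrices $\m A_{(l,i,j)}=\Lambda^{-4}\m M_{li}^\top\m M_{lj}$ have norm at most $1$ and are permuted by transposition. The $l$-th norm above is $\sqrt{t_l}$, where
\[
t_l=\Lambda^4\textstyle\sum_{i,j}z_i^\top\m A_{(l,i,j)}z_j.
\]
Replacing $\sqrt{t_l}$ by $\sqrt{\max\{t_l,\eta^2\}}$ changes the value by at most $\eta$. The result is a game \eqref{eq:game} with $r=1$, with $m,d\le c(k)$, and with $L=(d+1)^2\Lambda^4/\eta$. Its payoff is evaluated with $c(k)$ operations. Proposition~\ref{prop:cost} computes its value within $\eta$ at the stated cost.\hfill\qed
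\end{pf}

\subsection{Consequences of Theorem~\ref{th:main}}

The theorem extends the three-valued inclusion test of \citet{calbert} to composite sets.

\begin{corollary}\label{cor:inclusion}
Let $0<\epsilon<1$ and $k$ be fixed. For a sentence $\varphi$ of size $k$, one of the following answers can be returned correctly after $\mathcal O(n^3)$ operations:
\begin{enumerate}
\item $\varphi$ is true;
\item $\varphi$ is false;
\item $\varphi^{-\epsilon}$ is true and $\varphi^{\epsilon}$ is false.
\end{enumerate}
The same holds for an inclusion $X\subseteq Y$, where $X$ and $Y$ are built with $\cap,\cup,\setminus,+,\ominus$ from $k$ ellipsoids in total, counted with repetitions.
\end{corollary}
\begin{pf}
Compute $\hat\mu$ with $|\hat\mu-\mu_\varphi|\le\epsilon/3$. Return (1) if $\hat\mu>\epsilon/3$, return (2) if $\hat\mu<-\epsilon/3$, and return (3) otherwise. In these cases we have, respectively, $\mu_\varphi>0$, $\mu_\varphi<0$ and $|\mu_\varphi|<\epsilon$. Lemma~\ref{lem:margin} shows that the answer is correct.

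For the last assertion, $\cap$, $\cup$ and $\setminus$ are expressed by connectives, and
\begin{align*}
x\in X+Y&\iff\exists y\,(y\in Y\wedge x-y\in X),\\
x\in X\ominus Y&\iff\forall y\,(y\notin Y\vee x+y\in X),\\
X\subseteq Y&\iff\forall x\,(x\notin X\vee x\in Y).
\end{align*}
Each operand occurs once on the right, so the resulting sentence has size at most $4k$.\hfill\qed
\end{pf}

\begin{remark}
The tolerance is measured relative to each ellipsoid, so a short axis is perturbed only in proportion to its length. Answer (3) occurs only when such perturbations really do change the truth of the statement. In particular, no conservatism accumulates over the set operations.\hfill$\triangle$
\end{remark}

\section{Limits and Applications}\label{sec:limits}

\subsection{Dependence on the Tolerance}

With a fixed number of quadratic constraints and a single block of quantifiers, the cost can be made polynomial in the input length and $\log(1/\epsilon)$ \citep{bienstock}. We show that one alternation destroys this property. In this subsection, complexity refers to the bit model.

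\begin{theorem}\label{th:hard}
For four ellipsoids of $\R^n$ with rational data, deciding
\begin{equation}\label{eq:four}
\E_0\ominus(\E_1\cap\E_2)\subseteq\E_3
\end{equation}
is coNP-hard. This remains true under the promise that the margin has absolute value at least $c_0n^{-11}$, for an absolute constant $c_0>0$. Hence, unless $\mathrm P=\mathrm{NP}$, the margin of \eqref{eq:four} cannot be computed within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.
\end{theorem}
\begin{pf}
Given a graph on $N$ vertices and an integer $1\le K\le N^2$, it is NP-hard to decide whether some cut has at least $K$ edges \citep{garey}. If $\m\Delta$ is the Laplacian of the graph, the maximum of $\xi^\top\m\Delta\xi$ on $[-1,1]^N$ is four times the size of a largest cut. We make the left-hand side of \eqref{eq:four} imitate a cube.

\emph{Step 1: an intersection with prescribed contact points.}
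Let $n=N+3$ and $\gamma=1/(40K)$. Put $a_i=i\gamma/N$ for $i\le N$, and put $a_{N+1}=1/2$ and $a_{N+2}=-1/2$. Define
\[
p_0(s)=\tfrac32-s^2,\quad p_1(s)=2+s-s^2,\quad p_2(s)=2-s-s^2,
\]
and, for $(u,s)\in\R^{N+2}\times\R$,
\[
g_j(u,s)=p_j(s)-\textstyle\sum_ip_j(a_i)u_i^2.
\]
All the numbers $p_j(a_i)$ are positive. So $\mathcal G=\{g_0\ge0\}$, $\E_1=\{g_1\ge0\}$ and $\E_2=\{g_2\ge0\}$ are ellipsoids. Let $W=\E_1\cap\E_2$. The ellipsoid $\mathcal G$ is the unit ball of the Euclidean norm given by
\[
\|(u,s)\|_{\mathcal G}^2=1-\tfrac23g_0(u,s)=\tfrac23s^2+\textstyle\sum_i\pi_iu_i^2,
\]
where $\pi_i=1-\frac23a_i^2$. With $e_i$ the standard basis vectors, the points $(\pm e_i,a_i)$ belong to $W$ and have norm $1$.

Put $\kappa=1/(4+2s^2)$, $\lambda_1=(1-\kappa-2\kappa s)/2$ and $\lambda_2=(1-\kappa+2\kappa s)/2$. Expanding gives
\[
\lambda_1p_1(a)+\lambda_2p_2(a)-p_0(a)=\kappa(a-s)^2
\]
for all $a$. Using this at $a=s$ and at each $a_i$, we obtain
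\[
g_0=\lambda_1g_1+\lambda_2g_2+\kappa\textstyle\sum_i(a_i-s)^2u_i^2.
\]
On $W$ we have $|s|\le1$, so that $1/6\le\kappa\le1/4$ and $\lambda_1,\lambda_2>0$. Therefore
\begin{equation}\label{eq:contact}
\|(u,s)\|_{\mathcal G}^2\le1-\tfrac19\textstyle\sum_i(a_i-s)^2u_i^2\quad\text{on }W.
\end{equation}

\emph{Step 2: the Minkowski difference.}
Let $X(h)=(1+h)\mathcal G\ominus W$, which increases with $h$. For $0<h\le\gamma^3/(19N^3)$, we claim the following.
\begin{enumerate}[label=(\alph*)]
\item Every $x\in X(h)$ has $|x_i|\le(1+3\gamma)h$ for $i\le N$, and $|x_i|\le3h$ for all $i$.
\item If $|x_i|\le(1-\gamma)h$ for $i\le N$ and $x_i=0$ for $i>N$, then $x\in X(h)$.
\end{enumerate}

For (a), let $z=(\pm e_i,a_i)$. The inequality $\langle z,x+z\rangle_{\mathcal G}\le\|x+z\|_{\mathcal G}\le1+h$ gives
\[
\pi_i|x_i|+\tfrac23a_ix_n\le h.
\]
The indices $N+1$ and $N+2$ yield $|x_n|\le3h$. Then $|x_i|\le(1+2|a_i|)h/\pi_i$ for $i\le N+2$, and (a) follows.

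For (b), let $z=(u,s)\in W$, and let $i_0\le N$ minimize $|a_i-s|$ over $i\le N$. By \eqref{eq:contact}, $\pi_{i_0}|u_{i_0}|\le1$. For the other indices $i\le N$, we have $|a_i-s|\ge\gamma/(2N)$, and thus
\[
2h|u_i|-\tfrac19(a_i-s)^2u_i^2\le36N^2h^2/\gamma^2.
\]
Expanding the square and using \eqref{eq:contact}, we get
\[
\|z+x\|_{\mathcal G}^2\le1+2(1-\gamma)h+37N^3h^2/\gamma^2\le1+2h.
\]
This proves (b).

\emph{Step 3: the reduction.}
Fix $h=\gamma^3/(38N^3)$ and write $\xi=(x_1,\dots,x_N)$. Set $\E_0=(1+h)\mathcal G$ and
\begin{align*}
\E_3&=\{x:Q(x)\le(4K-2)h^2\},\\
Q(x)&=\xi^\top\m\Delta\xi+\|x\|^2/(16n).
\end{align*}
All the data are rationals with $\mathcal O(\log n)$ bits.

Suppose that no cut has $K$ edges. Since $(1+3\gamma)^2(1+\gamma)^2\le1+10\gamma$, claim (a) gives
\[
Q(x)\le\big((1+10\gamma)(4K-4)+1\big)h^2\le(4K-2)h^2
\]
on $X((1+\gamma)h)$. That is,
\begin{equation}\label{eq:no}
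X((1+\gamma)h)\subseteq\E_3.
\end{equation}
Suppose instead that some cut has at least $K$ edges. Claim (b) gives a point of $X((1-\gamma)h)$ with $Q(x)\ge4K(1-\gamma)^4h^2>(4K-2)h^2$. That is,
\begin{equation}\label{eq:yes}
X((1-\gamma)h)\not\subseteq\E_3.
\end{equation}
The left-hand side of \eqref{eq:four} is $X(h)$. So \eqref{eq:four} holds exactly when every cut has fewer than $K$ edges.

\emph{Step 4: the margin.}
Let $\varphi$ be the sentence for \eqref{eq:four} from Corollary~\ref{cor:inclusion}, and let $t=\gamma h/10$. Then $\varphi^{\pm t}$ states that
\[
(1\pm t)\E_0\ominus W_{1\mp t}\subseteq(1\mp t)\E_3,
\]
where $W_\beta$ is the intersection of $\E_1$ and $\E_2$ after each is scaled by $\beta$ about its own center. In the norm of either ellipsoid, the origin is at distance $1/3$ from its center. The triangle inequality gives
\[
(1-2t)W\subseteq W_{1-t},\qquad W_{1+t}\subseteq(1+2t)W.
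\]
Moreover, the numbers $(1+h)(1\pm t)/(1\mp2t)$ are within $\gamma h$ of $1+h$. Hence the left-hand set in $\varphi^t$ is contained in $(1-2t)X((1+\gamma)h)$, and the left-hand set in $\varphi^{-t}$ contains $(1+2t)X((1-\gamma)h)$.

It follows that \eqref{eq:no} makes $\varphi^t$ true and that \eqref{eq:yes} makes $\varphi^{-t}$ false. By Lemma~\ref{lem:margin}, $\mu_\varphi\ge t$ in the first case and $\mu_\varphi\le-t$ in the second. Finally, $t=\gamma^4/(380N^3)\ge c_0n^{-11}$.\hfill\qed
\end{pf}

\subsection{Applications in Control Theory}

Consider the system
\begin{equation}\label{eq:system}
x_{t+1}=\m Ax_t+\m Bu_t+\m Hw_t,
\end{equation}
where the state, the input and the disturbance have dimension at most $n$. We are given ellipsoids $\mathcal X_0$, $\mathcal U$ and $\mathcal W$ of initial states, inputs and disturbances. We are also given an ellipsoidal state constraint $\mathcal X$, an obstacle $\mathcal Z$ and a target $\mathcal T$. The last two sets are unions of at most $\ell$ ellipsoids each.

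The \emph{reach-avoid problem} with horizon $\tau$ asks for feedback maps $u_t=\kappa_t(x_t)\in\mathcal U$ such that $x_t\in\mathcal X\setminus\mathcal Z$ for $t<\tau$ and $x_\tau\in\mathcal T$. This must hold for all $x_0\in\mathcal X_0$ and all disturbances in $\mathcal W$. The maps $\kappa_t$ may be nonlinear and discontinuous. For $\tau=1$, the question is whether an abstraction with ellipsoidal cells admits a transition from one cell into a group of cells.

The \emph{tightened} problem scales the ellipsoids of $\mathcal X_0,\mathcal W,\mathcal Z$ by $1+\epsilon$ and those of $\mathcal U,\mathcal X,\mathcal T$ by $1-\epsilon$, each about its center. The \emph{relaxed} problem exchanges the two factors.

\begin{corollary}\label{cor:control}
Fix $\tau$, $\ell$ and $0<\epsilon<1$. With $\mathcal O(n^3)$ operations, one can establish one of the following: the reach-avoid problem is solvable; it is unsolvable; or the relaxed problem is solvable and the tightened one is not. The implied constant does not depend on $\m A,\m B,\m H$ or on the ellipsoids.
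\end{corollary}
\begin{pf}
Let $\mathcal R_0=\mathcal T$. Let $\mathcal R_{j+1}$ be the set of $x\in\mathcal X\setminus\mathcal Z$ such that
\[
\exists u\,\big(u\in\mathcal U\wedge\forall w\,(w\notin\mathcal W\vee\m Ax+\m Bu+\m Hw\in\mathcal R_j)\big).
\]
By backward induction, the problem for \eqref{eq:system} is solvable if and only if $\mathcal X_0\subseteq\mathcal R_\tau$. This inclusion is a sentence $\varphi$ of size $\mathcal O((\tau+1)(\ell+1))$, whose atoms are computed by matrix products and Cholesky factorizations. The sentences $\varphi^\epsilon$ and $\varphi^{-\epsilon}$ describe the tightened and the relaxed problem. The claim follows from Corollary~\ref{cor:inclusion}.\hfill\qed
\end{pf}

A negative answer here excludes every state feedback, whereas the failure of an affine synthesis excludes only the controllers that it searches over.

\section{Conclusion and Future Work}

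For a fixed size and a fixed relative tolerance, every sentence about ellipsoids can be verified with $\mathcal O(n^3)$ exact operations, whatever the conditioning of its data. This covers inclusions between nested sums, differences, intersections and unions, as well as fixed-horizon robust control with nonlinear feedback. The exact problem is coNP-hard for four ellipsoids. For a fixed number of ellipsoids, the obstruction is therefore the required precision, and the dimension alone is not one.

The gap between the bounds of Theorems~\ref{th:main} and~\ref{th:hard} is wide, and the true dependence on $\epsilon$ and $k$ remains open. It would also be useful to choose the subspaces of Algorithm~\ref{algo:sub} adaptively, and to obtain a floating-point version of Lemma~\ref{lem:elim}, which uses exact rank decisions.

\end{document}
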